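# A short proof of the validity of match-adaptive randomization inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matched observational study the pairs are chosen after treatments are seen, so exchanging treatment labels within pairs can destroy the optimality of the match. Pimentel and Yu (2024) gave an algorithm that finds exactly those exchanges under which an optimal propensity score match stays optimal. Their proof uses four supporting lemmas and an induction over the algorithm's recursive calls. We give a short, self-contained proof. The algorithm's running totals turn out to be values of explicit piecewise linear functions, one for each unmatched control. A negative value yields a cheaper match. If no value is negative, the minimum of these functions certifies optimality against all competing matches in one line. *Keywords:* matching, propensity score, randomization test, $Z$-dependence, duality.

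## 1 Introduction

A randomization test after matching compares the observed treatment vector with vectors obtained by exchanging labels within pairs. If the test is to be valid given the match, it should use only vectors that would have produced that match. For optimal pair matching on a univariate score, Pimentel and Yu (2024) identify these vectors with their Algorithm 2. The correctness of that algorithm, their Proposition 2, is their main theorem, and Type I error control follows from it.

The hard half of the theorem concerns the vectors that the algorithm accepts. The algorithm tries only a few ways of improving the match, and one must show that every other way fails too. The original proof does so by reducing an arbitrary improvement, in stages, to one that the algorithm tries. We instead write down a lower bound on the cost of every match and observe that the given match attains it. No information about the structure of a competing match is needed, and no outside result is used.

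## 2 Background and literature review

**2.1 Conditioning on the match.** Pashley et al. (2021) and Pimentel and Huang (2024) pointed out that permuting treatments can change the match, and the latter named this $Z$-dependence. The only proof we know of the theorem of Pimentel and Yu (2024) is their own. It first handles studies with no unmatched controls, using the no-crossing lemma of Sävje (2022) and a partition lemma. It then reduces to improvements that bring in one new control, encodes these as alternating chains, and confines the chains to one block of pairs. Finally, an induction with a three-part hypothesis, supported by a sorting lemma from Ruzankin (2020), compares the algorithm's chain with all other chains.

Two ingredients of that proof remain in ours, both in the easier half: Sävje's exchange of crossing pairs, and the shifting of controls along a chain. The partition and sorting lemmas, the reductions, and the comparison of chains are no longer needed.

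**2.2 Matching on a line.** Bounding a matching cost from below with a 1-Lipschitz function is the elementary half of the duality of Kantorovich and Rubinstein (1958). For groups of equal size, it is known that a match is optimal if overlapping pairs always point the same way; see, for example, Raghvendra (2018). For unequal groups, Karp and Li (1975) select the points to leave unmatched by maximizing a profit integral at each level of a cumulative count; see the account in Colannino et al. (2005). The function $\varphi_u$ below is locally a difference of their profits, so our optimality criterion is a close relative of theirs. What we add is the identification of the algorithm's running totals with these functions, and the use of their pointwise minimum as a direct certificate of optimality.

## 3 Formal framework

**3.1 Setup.** As in Pimentel and Yu (2024), there are $N$ units with distinct real scores, and we identify each unit with its score. The treatment vector $\mathbf Z$ marks $K\le N/2$ units as treated and the rest as controls. A *match* is a set of $K$ disjoint unordered pairs, each containing one treated unit and one control. Once a treatment vector is specified, we write a pair as $(t,c)$ with the treated unit first. A match is *optimal* if it minimizes the cost
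$$f(\mathcal M)=\sum_{(t,c)\in\mathcal M}|t-c|.$$

Fix an optimal match $\mathcal M$ for $\mathbf Z$, and let $\mathcal U$ be its set of unmatched controls. A *permutation* $\mathbf Z'$ of $\mathbf Z$ reverses the labels in some of the pairs of $\mathcal M$ and changes nothing else. It is *compatible* if $\mathcal M$ is optimal under $\mathbf Z'$.

Let $\mathcal F$ denote the covariates and potential outcomes. Pimentel and Yu write compatibility as $\mathbb P(\mathcal M,\mathcal U\mid\mathcal F,\mathbf Z')=1$ and incompatibility as $\mathbb P(\mathcal M,\mathcal U\mid\mathcal F,\mathbf Z')=0$; their §B.2 and §B.3 make this interpretation explicit. We return to the choice among equally good matches in §4.3.

The *span* of a pair is the closed interval between its two units. No $u\in\mathcal U$ lies in a span, since substituting $u$ for that pair's control would lower the cost. A *component* is a maximal interval in the union of the spans, together with the pairs it contains. A *meta-component* consists of all components between two consecutive points $s^-<s^+$ of $\mathcal U\cup\{-\infty,+\infty\}$.

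**3.2 The acceptance rule.** Algorithm 2 of Pimentel and Yu accepts $\mathbf Z'$ exactly when it passes the following steps (§A gives the correspondence with their pseudocode). Steps 2 and 3 are run in every meta-component, whose components we list in increasing order as $[a_1,b_1],\dots,[a_m,b_m]$.

1. Reject unless, in each component, $\mathbf Z'$ reverses all pairs or none.
2. (*Upward scan.*) Start with $C=D=0$ and $q=s^-$. For $j=1,\dots,m$, skip component $j$ if $a_j$ is a control under $\mathbf Z'$. Otherwise add $a_j-q$ to $C$, add $b_j-a_j$ to $D$, set $q=b_j$, and reject if $C<D$.
3. (*Downward scan.*) Start with $C=D=0$ and $q=s^+$. For $j=m,\dots,1$, skip component $j$ if $b_j$ is a control under $\mathbf Z'$. Otherwise add $q-b_j$ to $C$, add $b_j-a_j$ to $D$, set $q=a_j$, and reject if $C<D$.

A scan that starts at $\pm\infty$ never rejects.

## 4 Characterizing compatible permutations: a certificate of optimality

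**4.1 Main result: rising and falling pairs.** The following is Proposition 2 of Pimentel and Yu (2024). The case $\mathcal U=\emptyset$ is their Proposition 1.

**Proposition 1.** *A permutation $\mathbf Z'$ is accepted by Algorithm 2 if and only if it is compatible.*

The proof, in §B.1 and §B.2, rests on one definition. Under a given treatment vector, call a pair $(t,c)$ *rising* if $t<c$ and *falling* if $t>c$. Let $A$ be the union of the rising spans and $B$ the union of the falling spans. For $u\in\mathbb R$, put
$$
\varphi_u(x)=
\begin{cases}
x-u-2\,\bigl|A\cap[u,x]\bigr|, & x\ge u,\\[2pt]
u-x-2\,\bigl|B\cap[x,u]\bigr|, & x\le u,
\end{cases}
\tag{1}
$$
where the absolute value of a set denotes its length. We show that a match is optimal exactly when $A\cap B=\emptyset$ and $\varphi_u\ge0$ for every unmatched control $u$. Step 1 tests the first condition, and the scans test the second.

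**4.2 A small example.** The ten-unit example of Pimentel and Yu has pairs $(.80,.65)$, $(.45,.40)$, $(.41,.36)$ and $(.35,.30)$, with $\mathcal U=\{.20,.60\}$. Its components are $[.30,.35]$, $[.36,.45]$ and $[.65,.80]$, all falling. Reversing the highest gives $\varphi_{.60}(.80)=.20-2(.15)<0$. Reversing both of the others gives $\varphi_{.20}(.45)=.25-2(.14)<0$. The remaining options are to reverse nothing, the lowest component only, or the middle component only. All three satisfy the criterion, and they are the three permutations that Pimentel and Yu find by brute force.

**4.3 Ties and implications for testing.** To pass from "$\mathcal M$ is still optimal" to "a deterministic matching routine still returns $\mathcal M$", one needs a convention about ties, even when the scores are distinct. For example, take scores $.25,.50,.75$ and one treated unit. Treating the middle unit is an accepted permutation for each of the matches $\{.25,.50\}$ and $\{.50,.75\}$, but a routine can return only one of them. The following conditions suffice. Neither is needed for Proposition 1.

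- **(T1)** No nontrivial linear combination of the scores with coefficients in $\{0,\pm1,\pm2\}$ vanishes. This holds almost surely after an independent continuous perturbation of each score.
- **(T2)** The routine's choice depends on the treatment vector only through the set of optimal matches. For instance, it may take the first optimal match in a fixed list of all pairings.

**Proposition 2.** *Assume (T1) and (T2), and suppose the routine returns $(\mathcal M,\mathcal U)$ on input $\mathbf Z$. Then the inputs on which it returns $(\mathcal M,\mathcal U)$ are exactly the accepted permutations.*

See §B.3 for the proof. Type I error control now follows as in Proposition 3 of Pimentel and Yu. Suppose that, given $\mathcal F$, the matching scores are fixed and the treatments are independent with known odds $\eta_i$. Conditioning on $(\mathcal M,\mathcal U)$ restricts the treatment vector $\mathbf z$ to the accepted permutations, with probabilities proportional to $\prod_i\eta_i^{z_i}$. Both the acceptance rule and these weights factor over meta-components, so this is the distribution that the match-adaptive test samples. Under the sharp null hypothesis the outcomes are fixed by $\mathcal F$. Hence any test statistic exceeds its $1-\alpha$ quantile under this distribution with conditional probability at most $\alpha$.

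## 5 Discussion

The proof explains why so few checks are enough. Once step 1 is passed, all the functions $\varphi_u$ change by the same amount across any given pair. Their minimum therefore changes by that amount too, and separate checks from individual unmatched controls combine into a single certificate. That certificate covers competitors that bring in any number of new controls from any number of meta-components.

The argument applies to any univariate score, and within each stratum under exact matching. Like the original proposition, it does not address the caliper variant of the algorithm. A caliper removes some of the pairs available to a competitor, and finding an equally explicit certificate in that setting would be a natural next step.

## A Additional details for the algorithm

Pimentel and Yu state Algorithm 2 as an enumeration of vectors $\mathbf w$, where $w_j$ indicates whether component $j$ is reversed. Considering only such vectors is step 1 of §3.2.

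Their subroutine *CheckComponentUp* branches on $w_j$ at component $j$. The branch that makes the lowest unit a control continues with $(C,D,q)$ unchanged. The branch that makes it treated performs the update in step 2, and continues only if the updated values satisfy $C\ge D$. So $\mathbf w$ reaches the end of the recursion exactly when it passes step 2. In the same way, *CheckComponentDown* implements step 3, and the algorithm intersects the two outputs.

Their subroutine *ConstructOverlapGraph* links two pairs when the treated unit of one lies inside the span of the other. For two pairs with the same direction, this happens exactly when their spans meet. Under $\mathbf Z$, spans with opposite directions never meet, by Lemma 1(i) below. Their connected components are therefore the components of §3.1.

## B Proofs of main results

### B.1 Supporting lemma

**Lemma 1.** *Let $\mathcal M$ be any match for a given treatment vector, with unmatched controls $\mathcal U$, and define $A$, $B$ and $\varphi_u$ as in §4.1. Then $\mathcal M$ is optimal if and only if*

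*(i) $A\cap B=\emptyset$, and*

*(ii) $\varphi_u(x)\ge0$ for all $u\in\mathcal U$ and $x\in\mathbb R$.*

*Proof.* Each $\varphi_u$ is continuous and piecewise linear, with $\varphi_u(u)=0$. Its slope is $1-2\cdot\mathbf 1_A$ to the right of $u$ and $-1+2\cdot\mathbf 1_B$ to the left. In particular, it is 1-Lipschitz.

*Sufficiency.* By (i), on both sides of $u$ the slope of $\varphi_u$ is $-1$ on $A$ and $+1$ on $B$. Hence
$$\varphi_u(t)=\varphi_u(c)+|t-c|\qquad\text{for every }(t,c)\in\mathcal M. \tag{2}$$
Let $\varphi=\min_{u\in\mathcal U}\varphi_u$, or $\varphi=\varphi_0$ if $\mathcal U$ is empty. Then $\varphi$ is also 1-Lipschitz and satisfies (2).

Among all sets of $K$ controls, the set used by $\mathcal M$ has the smallest sum of $\varphi$-values. Indeed, if $\mathcal U$ is empty there is only one such set, and otherwise (ii) shows that $\varphi$ is nonnegative and vanishes on $\mathcal U$. Since all matches use the same treated units, every match $\mathcal M'$ satisfies
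$$
f(\mathcal M')\ \ge\sum_{(t,c)\in\mathcal M'}\bigl[\varphi(t)-\varphi(c)\bigr]\ \ge\sum_{(t,c)\in\mathcal M}\bigl[\varphi(t)-\varphi(c)\bigr]\ =\ f(\mathcal M).
$$

*Necessity of (i).* Suppose the spans of a rising pair $(t,c)$ and a falling pair $(t',c')$ meet. Since the scores are distinct, some point $x$ has $t,c'$ strictly to its left and $t',c$ strictly to its right. The two pairs together cost the sum of the four distances to $x$. The pairs $(t,c')$ and $(t',c)$ cost strictly less, because each lies on one side of $x$.

*Necessity of (ii).* Suppose $\varphi_u(x)<0$ for some $u\in\mathcal U$. Reflecting the line if necessary, assume $x>u$. To the right of $u$, the function $\varphi_u$ decreases on $A$ and increases elsewhere. So $\varphi_u(b)<0$ at the right endpoint $b>u$ of some maximal interval of $A$, and $b$ is the control of a rising pair.

We modify the match so that a free control $q$ moves from $u$ to $b$. While $q<b$, choose among the rising pairs $(t,c)$ of $\mathcal M$ with $c>q$ the one with smallest $t$. The pair ending at $b$ is a candidate, so $t<b$, and then $[t,c]\subseteq A$ forces $c\le b$. Minimality of $t$ gives $|A\cap[q,c]|=c-\max(t,q)$. Replacing $(t,c)$ by $(t,q)$ therefore changes the cost by
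$$|t-q|-(c-t)\;=\;(c-q)-2\bigl[c-\max(t,q)\bigr]\;=\;\varphi_u(c)-\varphi_u(q).$$
Now $c$ is free, and we repeat with $q=c$. Since $q$ strictly increases, no pair is chosen twice and the process ends at $q=b$. The changes in cost sum to $\varphi_u(b)<0$, so $\mathcal M$ is not optimal. ∎

### B.2 Proof of Proposition 1

> A permutation $\mathbf Z'$ is accepted by Algorithm 2 if and only if it is compatible.

*Proof.* We show that the algorithm tests conditions (i) and (ii) of Lemma 1 under $\mathbf Z'$.

Condition (i) says that within each component all pairs have the same direction. It holds under $\mathbf Z$, because $\mathcal M$ is optimal there. It therefore holds under $\mathbf Z'$ exactly when step 1 is passed. Assume this is so. Then $A$ is the union of the components whose lowest unit is treated, which are the ones that the upward scans do not skip.

Let $u\in\mathcal U$, and let $v$ be the next point of $\mathcal U\cup\{+\infty\}$. Just after the upward scan from $u$ updates at a rising component $[a_j,b_j]$, we have $C+D=b_j-u$ and $D=|A\cap[u,b_j]|$. Thus
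$$C-D=\varphi_u(b_j).$$
To the right of $u$, the function $\varphi_u$ starts at $0$ and decreases only across rising components. So this scan, which may be empty, passes exactly when $\varphi_u\ge0$ from $u$ to $v$. By (1), $\varphi_u(x)=\varphi_u(v)+\varphi_v(x)$ for $u\le v\le x$. Hence all upward scans pass exactly when $\varphi_u\ge0$ on $[u,\infty)$ for every $u\in\mathcal U$. By reflection, all downward scans pass exactly when $\varphi_u\ge0$ on $(-\infty,u]$ for every $u\in\mathcal U$. Together these are condition (ii). ∎

### B.3 Proof of Proposition 2

> Assume (T1) and (T2), and suppose the routine returns $(\mathcal M,\mathcal U)$ on input $\mathbf Z$. Then the inputs on which it returns $(\mathcal M,\mathcal U)$ are exactly the accepted permutations.

*Proof.* An input that yields the pairs $\mathcal M$ and the unmatched controls $\mathcal U$ is a compatible permutation, so it is accepted by Proposition 1.

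Conversely, let $\mathbf Z'$ be accepted. The minimum cost is then $f(\mathcal M)$ under both $\mathbf Z$ and $\mathbf Z'$. Let $\mathcal M'$ be any set of disjoint pairs with this cost. A cost is the sum of the upper ends of the pairs minus the sum of the lower ends, so (T1) forces $\mathcal M'$ and $\mathcal M$ to have the same upper ends and the same lower ends.

For any point $x$ that is not a score, the number of spans covering $x$ is the number of lower ends below $x$ minus the number of upper ends below $x$. The spans of $\mathcal M'$ and of $\mathcal M$ thus have the same union, and each pair of $\mathcal M'$ lies within one component of $\mathcal M$. Since $\mathbf Z'$ reverses whole components, $\mathcal M'$ is a match under $\mathbf Z'$ if and only if it is a match under $\mathbf Z$. The two vectors therefore have the same set of optimal matches, and (T2) gives the result. ∎
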